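# Nonexpansive selections of convex-valued mappings: Kirszbraun's property, curvature and strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a multivalued nonexpansive mapping with compact convex values has a nonexpansive selection. If the values lie in a normed plane, we prove that a selection exists whenever the domain and the plane have Kirszbraun's extension property. In particular, for mappings from a subset of a Hilbert space to the Euclidean plane, the constant $4/\pi$ of the Steiner point can be replaced by $1$. The same conclusion holds on all subsets of a complete Riemannian manifold if and only if its sectional curvature is nonnegative. In $\mathbb R^3$ it fails: for any $0\le\beta<\beta'<1$, some convex-valued contraction with an endpoint has a $\beta'$-strictly pseudo-contractive selection but no $\beta$-strictly pseudo-contractive one.

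**MSC:** 47H09; 47H04; 54C65; 53C20

**Keywords:** multivalued nonexpansive mapping; selection; strict pseudo-contraction; Kirszbraun's theorem; nonnegative curvature

## 1 Introduction

In 1969, Nadler [1] extended the contraction principle to mappings whose values are sets. Let $(X,d)$ be a metric space and let $C$ be a subset of a normed space. We write $CB(C)$ for the nonempty closed bounded subsets of $C$, $KC(C)$ for the nonempty compact convex subsets, and $H$ for the Hausdorff metric. A mapping $T:X\to CB(C)$ is *nonexpansive* if $H(Tx,Ty)\le d(x,y)$ for all $x,y$. A *selection* of $T$ is a single-valued mapping $S$ with $Sx\in Tx$. When $X=C$, we put $F(T)=\{x:x\in Tx\}$ and call $p$ an *endpoint* if $Tp=\{p\}$.

Following Browder and Petryshyn [2], a mapping $S$ in a real Hilbert space is a *$\beta$-strict pseudo-contraction*, where $0\le\beta<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\beta\|(x-Sx)-(y-Sy)\|^2. \tag{1}$$

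The case $\beta=0$ gives the nonexpansive mappings, and (1) with $\beta=1$ defines the pseudo-contractions.

Vahidi, Latif and Eslamian [3] proposed an iterative scheme for finding a point of

$$\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C).$$

Here $T:C\to CB(C)$ is nonexpansive, $S$ is a strict pseudo-contraction, $\operatorname{Sol}(f,C)$ is the solution set of an equilibrium problem, and the points of $\mathcal F$ are assumed to be endpoints of $T$. The two mappings enter the scheme side by side, through a convex combination of $z_n$, $Sz_n$ and an arbitrary point $u_n\in Tz_n$. This raises a question. *If the values of $T$ are convex, can the points $u_n$ be supplied by one strict pseudo-contraction, or even by one nonexpansive mapping?*

Nonexpansive selections are known to exist on intervals [4], for externally hyperconvex values [5], and for bounded closed convex values in metric trees [6]. For convex sets in the Euclidean plane $\mathbb R^2$, the Steiner point gives the following result.

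**Theorem 1.1** [7, 8] *For every metric space $X$, each nonexpansive $T:X\to KC(\mathbb R^2)$ has a $4/\pi$-Lipschitz selection. No smaller constant works for all $X$.*

Shvartsman [9, 10] has studied planar Lipschitz selections in depth. His criteria determine the best Lipschitz constant up to an absolute factor, and Lipschitz extension constants appear in the estimates of [9]. Our question allows no loss in the constant.

**Definition 1.2** Let $X$ be a metric space and $Y$ a normed space. The pair $(X,Y)$ has

(i) the *extension property* if every nonexpansive mapping into $Y$, defined on at most three points of $X$, extends nonexpansively to any one further point;

(ii) the *selection property* if, for every $D\subset X$, every nonexpansive $T:D\to KC(Y)$ has a nonexpansive selection.

By Kirszbraun's theorem [11], every pair of Hilbert spaces has property (i).

We prove that (i) implies (ii) when $\dim Y=2$. This improves Theorem 1.1 to the optimal constant $1$ on subsets of Hilbert spaces. We then give two converses for the Euclidean plane, one of which characterizes nonnegative curvature. Finally, we show that in dimension three the answer to the question is negative, and that any two values of $\beta$ lead to different selection problems.

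Two ideas in the proof of the main theorem come from the theory of frameworks. These are pointed vertices, as used by Rote, Santos and Streinu [12], and the replacement of a star of cables by cables joining its ends, as in [13, Example 1.1].

## 2 Preliminaries

The spaces $\mathbb R^n$ carry the Euclidean norm. For $K\in KC(Y)$ and $v\in Y^*$, put

$$\sigma_K(v)=\max_{u\in K}\langle v,u\rangle,\qquad \iota_K(v)=\min_{u\in K}\langle v,u\rangle,\qquad m_K(v)=\tfrac12\big(\sigma_K(v)+\iota_K(v)\big).$$

Recall that $H(K,L)=\sup_{\|v\|=1}|\sigma_K(v)-\sigma_L(v)|$. The function $m_K$ is odd and positively homogeneous, and

$$|m_K(v)-m_L(v)|\le H(K,L)\|v\|. \tag{2}$$

**Lemma 2.1** *If a compact-valued mapping has a nonexpansive selection on every finite subset of its domain, then it has one on the whole domain. The same holds for selections satisfying (1) with a fixed $\beta$.*

*Proof* Each two-point condition defines a closed subset of the compact product $\prod_xTx$, and these subsets have the finite intersection property. □

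A *flow* on a finite metric space $D$ is a family $v=(v_{xy})_{x,y\in D}$ in $Y^*$ with $v_{yx}=-v_{xy}$. We put

$$\operatorname{div}v(x)=\sum_yv_{xy},\qquad \operatorname{cost}(v)=\sum_{\{x,y\}}d(x,y)\|v_{xy}\|,\qquad \operatorname{mass}(v)=\sum_{\{x,y\}}\|v_{xy}\|.$$

The next lemma is the standard vector form of Kantorovich–Rubinstein duality.

**Lemma 2.2** *Let $D$ be finite, $\dim Y<\infty$, and let $f:D\to Y^*$ satisfy $\sum_xf_x=0$. Then*

$$\min\{\operatorname{cost}(v):\operatorname{div}v=f\}=\sup\Big\{\sum_x\langle f_x,u_x\rangle: u:D\to Y\text{ nonexpansive}\Big\}.$$

*Proof* The identity $\sum_x\langle\operatorname{div}v(x),u_x\rangle=\sum_{\{x,y\}}\langle v_{xy},u_x-u_y\rangle$ gives the inequality $\ge$. Moreover, $\sum_x\langle f_x,u_x\rangle$ is a linear functional of the family $\big((u_x-u_y)/d(x,y)\big)$. Its norm with respect to the maximum norm is the right-hand side. A Hahn–Banach extension to all $Y$-valued families gives a flow with that cost and with divergence $f$. □

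**Lemma 2.3** *Let $\dim Y=2$ and $K\in KC(Y)$. If $v_1,\dots,v_n\in Y^*$ and $0\notin\operatorname{conv}\{v_1,\dots,v_n\}$, then*

$$\iota_K\Big(\sum_iv_i\Big)\le\sum_im_K(v_i).$$

*Proof* We have $\iota_K(v+w)\le\iota_K(v)+\sigma_K(w)$. Exchanging $v$ and $w$ and averaging gives

$$\iota_K(v+w)\le m_K(v)+m_K(w). \tag{3}$$

Put $f=\sum_iv_i$. Choose linear forms $p,q$ on $Y^*$ with $p(v_i)>0$ for all $i$ and $\ker q=\mathbb Rf$. Since $\sum_iq(v_i)=0$, the positive values $q(v_i)$ have a sum $s$ and the negative ones have sum $-s$. Whenever $q(v_i)>0>q(v_j)$, set

$$w_{ij}=\frac{|q(v_j)|}{s}\,v_i+\frac{q(v_i)}{s}\,v_j .$$

The vectors $w_{ij}$, together with those $v_k$ for which $q(v_k)=0$, add up to $f$. On each of them $q=0$ and $p>0$, so each is a positive multiple of $f$. Therefore

$$\iota_K(f)=\sum_{i,j}\iota_K(w_{ij})+\sum_k\iota_K(v_k).$$

Apply (3) to each $w_{ij}$, and use $\iota_K(v_k)\le m_K(v_k)$. □

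The following is the classical argument behind Kirszbraun's theorem. Inequality (Q) is familiar from the theory of nonnegatively curved spaces [14, 15].

**Lemma 2.4** *For a metric space $X$, the following are equivalent.*

(a) *The pair $(X,\mathbb R^2)$ has the extension property.*

(b) *For all $x,y_1,y_2,y_3\in X$ and all $\lambda_i\ge0$ with $\sum_i\lambda_i=1$,*

$$\sum_{i<j}\lambda_i\lambda_j\,d(y_i,y_j)^2\le\sum_i\lambda_i\,d(x,y_i)^2. \tag{Q}$$

(c) *There are no points $x,y_1,y_2,y_3\in X$ and $a_1,a_2,a_3\in\mathbb R^2$ with*

$$|a_i|=d(x,y_i),\qquad |a_i-a_j|<d(y_i,y_j)\ \ (i\ne j),\qquad 0\in\operatorname{int}\operatorname{conv}\{a_1,a_2,a_3\}. \tag{4}$$

*Proof* In any Hilbert space,

$$\sum_i\lambda_i|a_i|^2=\Big|\sum_i\lambda_ia_i\Big|^2+\sum_{i<j}\lambda_i\lambda_j|a_i-a_j|^2. \tag{5}$$

If (a) holds, embed $\{y_1,y_2,y_3\}$ isometrically in $\mathbb R^2$, extend to $x$, and take the image of $x$ as origin. Then (5) gives (b). If (4) holds, then (5) with $\sum_i\lambda_ia_i=0$ contradicts (Q). So (b) implies (c).

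Finally, suppose that a nonexpansive mapping $y_i\mapsto u_i$ does not extend to $x$. Let $b$ minimize $\max_i|u_i-b|/d(x,y_i)$, with minimum $L>1$. Then $b$ lies in the convex hull of those $u_i$ which attain the maximum. It is not one of these points. Nor does it lie between two of them, since that would give $|u_i-u_j|\ge L\,d(y_i,y_j)$. Hence three points attain the maximum, and $b$ is interior to their triangle. The points $a_i=(u_i-b)/L$ satisfy (4). □

## 3 Main results

We begin with the selection theorem.

**Theorem 3.1** *Let $X$ be a metric space and $Y$ a two-dimensional normed space. If $(X,Y)$ has the extension property, then it has the selection property.*

*Proof* Let $T:D\to KC(Y)$ be nonexpansive, and suppose that it has no nonexpansive selection. By Lemma 2.1, we may assume that $D$ is finite. In $Y^D$, the compact convex set $\prod_xTx$ is disjoint from the closed convex set of nonexpansive mappings. Strict separation gives $f:D\to Y^*$ with

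$$\sup\Big\{\sum_x\langle f_x,u_x\rangle:u\text{ nonexpansive}\Big\}<\sum_x\iota_{Tx}(f_x).$$

Constant mappings are nonexpansive, so $\sum_xf_x=0$. The flows of least cost with divergence $f$ form a nonempty compact set. Among them, choose $v$ of least mass. By Lemma 2.2,

$$\operatorname{cost}(v)<\sum_x\iota_{Tx}(f_x). \tag{6}$$

We claim that, for each $x\in D$,

$$0\notin\operatorname{conv}\{v_{xy}:y\in D,\ v_{xy}\neq0\}. \tag{7}$$

Suppose not. By Carathéodory's theorem, there are two or three distinct points $y_i$ and numbers $t_i\in(0,1]$ such that the nonzero vectors $w_i=t_iv_{xy_i}$ add up to zero. Let $\hat v$ be the flow with $\hat v_{xy_i}=w_i$ that vanishes on all other pairs. Its divergence is $-w_i$ at $y_i$ and zero elsewhere. Subtracting $\hat v$ from $v$ lowers the cost by exactly $\operatorname{cost}(\hat v)$ and the mass by exactly $\operatorname{mass}(\hat v)$.

Let $v'$ be a flow of least cost on the set $\{y_i\}$ with divergence $-w_i$ at $y_i$. Every nonexpansive $u$ on this set extends nonexpansively to $x$, and so

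$$-\sum_i\langle w_i,u_{y_i}\rangle=\sum_i\langle w_i,u_x-u_{y_i}\rangle\le\operatorname{cost}(\hat v).$$

By Lemma 2.2, $\operatorname{cost}(v')\le\operatorname{cost}(\hat v)$.

Next we show that $\operatorname{mass}(v')<\operatorname{mass}(\hat v)$. For two points, $\operatorname{mass}(v')=\|w_1\|=\frac12\operatorname{mass}(\hat v)$. For three points, write $d_{ij}=d(y_i,y_j)$ and number the points so that $d_{12}\le d_{13}\le d_{23}$. Comparing $v'$ with the flow of the same divergence that vanishes on $\{y_2,y_3\}$, we get

$$\operatorname{cost}(v')\le d_{12}\big(\|w_2\|+\|w_3\|\big)+(d_{13}-d_{12})\|w_3\|.$$

On the other hand,

$$\begin{aligned}\operatorname{cost}(v')&\ge d_{12}\operatorname{mass}(v')+(d_{13}-d_{12})\big(\|v'_{y_3y_1}\|+\|v'_{y_3y_2}\|\big)\\&\ge d_{12}\operatorname{mass}(v')+(d_{13}-d_{12})\|w_3\|.\end{aligned}$$

Thus $\operatorname{mass}(v')\le\|w_2\|+\|w_3\|<\operatorname{mass}(\hat v)$.

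The flow $v-\hat v+v'$ therefore has divergence $f$, no greater cost than $v$, and smaller mass. This contradicts the choice of $v$ and proves (7).

By (7), Lemma 2.3 applies to the nonzero vectors $v_{xy}$ at each $x$. (If there are none, then $f_x=0$.) Together with (2), this gives

$$\sum_x\iota_{Tx}(f_x)\le\sum_x\sum_ym_{Tx}(v_{xy})=\sum_{\{x,y\}}\big(m_{Tx}(v_{xy})-m_{Ty}(v_{xy})\big)\le\operatorname{cost}(v),$$

which contradicts (6). □

**Corollary 3.2** *Let $T:D\to KC(\mathbb R^2)$ satisfy $H(Tx,Ty)\le L\,d(x,y)^\alpha$, where $L>0$. Then $T$ has a selection $N$ with $|Nx-Ny|\le L\,d(x,y)^\alpha$ in each of the following cases:*

(i) *$\alpha=1$ and $D$ is a subset of a Hilbert space;*

(ii) *$\alpha=1$ and $D$ is a subset of a complete connected Riemannian manifold of nonnegative sectional curvature;*

(iii) *$0<\alpha\le\frac12$ and $D$ is any metric space.*

*Proof* By Theorem 3.1 and Lemma 2.4, it suffices to check (Q) for the metric $d^\alpha$. In case (i), use (5). In case (ii), write $y_i=\exp_xa_i$ with $|a_i|=d(x,y_i)$. Toponogov's hinge comparison gives $d(y_i,y_j)\le|a_i-a_j|$, and (5) applies again. In case (iii), as in [16], use $d(y_i,y_j)^{2\alpha}\le d(x,y_i)^{2\alpha}+d(x,y_j)^{2\alpha}$. □

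For the converses we need an obstruction to selection. A *theta graph* consists of two vertices $o,o'$ joined by three paths, each with at least two edges, which meet only at their ends.

**Lemma 3.3** *Let a finite metric space $D$ be the vertex set of a theta graph. Suppose that $u:D\to\mathbb R^2$ satisfies the following conditions.*

(i) *$|u(z)-u(z')|=d(z,z')$ for adjacent vertices, and $|u(z)-u(z')|<d(z,z')$ for all other pairs of distinct vertices.*

(ii) *At each vertex of degree two, the images of the two edges are not parallel.*

(iii) *For $z=o$ and $z=o'$, the point $u(z)$ is interior to the triangle formed by the images of the neighbors of $z$.*

*Then some nonexpansive $T:D\to KC(\mathbb R^2)$ has no nonexpansive selection.*

*Proof* Orient the paths from $o$ to $o'$. For an edge $\epsilon=zz'$, let $e_\epsilon$ be the unit vector in the direction of $u(z')-u(z)$. By (iii), there are numbers $\lambda_\epsilon>0$ such that $\sum\lambda_\epsilon e_\epsilon=0$ over the three first edges, and also over the three last edges. Let $n$ be the total number of edges and fix $0<\tau<1/n$. Define affine functions on $\mathbb R^2$ by

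$$p_\epsilon(g)=\begin{cases}\frac13\big(\lambda_\epsilon\langle g,e_\epsilon\rangle+1\big)&\text{for the first edges},\\[2pt] \frac13\big(\lambda_\epsilon\langle g,e_\epsilon\rangle+2\big)-\tau&\text{for the last edges},\\[2pt] \langle g,e_\epsilon\rangle&\text{otherwise}.\end{cases}$$

The functions of the first edges add up to $1$, and those of the last edges add up to $2-3\tau$.

Let $K(o)$ be the triangle on which the former three are nonnegative. Let $K(o')$ be the triangle on which the latter three are at most $1-\tau$. At any other vertex $z$, with incoming edge $\epsilon$ and outgoing edge $\epsilon'$, put

$$K(z)=\{g:\ p_\epsilon(g)+\tau=p_{\epsilon'}(g)\in[0,1]\},$$

which is a segment by (ii). For every edge $\epsilon=zz'$ we then have

$$p_\epsilon(K(z))=[0,1],\qquad p_\epsilon(K(z'))=[-\tau,1-\tau].$$

Set $Tz=u(z)+\eta K(z)$ with $\eta>0$. For an edge $\epsilon=zz'$, each $g\in K(z)$ has a partner $g'\in K(z')$ with $p_\epsilon(g')=p_\epsilon(g)-\tau$, and conversely. For such partners, $\langle g'-g,e_\epsilon\rangle$ is a fixed negative number, and

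$$|u(z')+\eta g'-u(z)-\eta g|^2=d(z,z')^2+2\eta\,d(z,z')\langle g'-g,e_\epsilon\rangle+O(\eta^2).$$

The remaining pairs of vertices are covered by the strict inequalities in (i). So $T$ is nonexpansive for small $\eta$.

Suppose that $z\mapsto u(z)+\eta g(z)$ is a nonexpansive selection. Taking components along $e_\epsilon$ gives $p_\epsilon(g(z'))\le p_\epsilon(g(z))$ on every edge $\epsilon=zz'$. Passing through a vertex of degree two raises the value by $\tau$. Summing along the three paths, we get $2-3\tau\le1+(n-3)\tau$, contrary to $\tau<1/n$. □

**Theorem 3.4**

(i) *Let $X$ be a metric space, and give $X\times\mathbb R$ the metric $(d(x,y)^2+|s-t|^2)^{1/2}$. Then $(X,\mathbb R^2)$ has the extension property if and only if $(X\times\mathbb R,\mathbb R^2)$ has the selection property.*

(ii) *Let $M$ be a complete connected Riemannian manifold. Then $(M,\mathbb R^2)$ has the selection property if and only if $M$ has nonnegative sectional curvature.*

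*Proof* (i) Inequality (Q) passes from $X$ to $X\times\mathbb R$, so one implication follows from Lemma 2.4 and Theorem 3.1.

Conversely, suppose that the extension property fails, and take points as in (4). Join $o=(x,0)$ to $o'=(x,\delta)$ by the three paths

$$o,\ (y_i,0),\ (y_i,\delta),\ o'.$$

Map these vertices to $0,a_i,a_i',0$, where $|a_i'|=|a_i|$ and $|a_i'-a_i|=\delta$. This preserves the edge lengths. It strictly shortens the pairs $\{o,o'\}$, $\{o,(y_i,\delta)\}$ and $\{o',(y_i,0)\}$. For small $\delta>0$, the points $0,a_i,a_i'$ are not collinear, and (4) gives the remaining conditions of Lemma 3.3.

(ii) Sufficiency is Corollary 3.2. For necessity, suppose that a plane $\Pi\subset T_pM$ has curvature $\kappa<0$.

We first build a Euclidean model. In $\Pi$, take two regular hexagons of side $6$ with a common side $oo'$, and divide all sides into unit edges. This is a theta graph whose paths have $6$, $30$ and $30$ edges. Let $a_1,a_2,a_3\in\mathbb R^2$ be unit vectors with sum zero, and let $b_i$ be $a_i$ rotated by $\pi/3$. Let $u$ send the successive vertices of the $i$th path to

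$$0,\ a_i,\ b_i,\ 0,\ a_i,\ b_i,\ \dots,\ 0.$$

Edge lengths are preserved, and conditions (ii) and (iii) of Lemma 3.3 hold. The other distances behave as follows.

- Nonadjacent vertices of one path are at distance at least $\sqrt3$, and their images are at distance at most $1$.
- Two neighbors of $o$, or two neighbors of $o'$, are at distance $\sqrt3$, and so are their images.
- All other pairs of inner vertices of different paths are at distance at least $\sqrt7$, and their images are at distance at most $2$.

Now we transfer the model to $M$ at a small scale $\ell$. Put $z_\ell=\exp_p(\ell z)$, except when $z$ is a neighbor of $o$ or $o'$. For a neighbor $z$ of $o$, put $z_\ell=\exp_{o_\ell}(\ell P(z-o))$, where $P$ is radial parallel transport from $p$ to $o_\ell$. Treat the neighbors of $o'$ in the same way. Then

$$d_\ell(z,z'):=d(z_\ell,z'_\ell)/\ell\to|z-z'|\qquad(\ell\to0),$$

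and the six edges at $o$ and $o'$ have $d_\ell$-length exactly $1$. For independent unit vectors $v,w$ at a point $q$ near $p$, we have the standard uniform expansion

$$d(\exp_q\ell v,\exp_q\ell w)^2=\ell^2|v-w|^2-\tfrac13\sec(v,w)\,|v\wedge w|^2\ell^4+O(\ell^5).$$

Hence two neighbors of $o$, or of $o'$, satisfy $d_\ell^2=3-\frac14\kappa\ell^2+o(\ell^2)>3$.

It remains to correct the edge lengths. On each path $z_0,\dots,z_n$, keep the images of $z_0,z_1,z_{n-1},z_n$. Move the images of $z_2,\dots,z_{n-3}$ in turn, so that the edge entering each keeps its direction and acquires its $d_\ell$-length. The image of $z_{n-2}$ must then lie on two circles. These cross transversally in the model, so for small $\ell$ they meet near the old position.

All corrections tend to zero with $\ell$. For small $\ell$, Lemma 3.3 therefore applies to the metric $d_\ell$. Rescaling by $\ell$ gives a counterexample on a finite subset of $M$. □

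We now turn to three-dimensional targets. The counterexamples will be defined on the whole space. Fix unit vectors $\xi_1,\xi_2,\xi_3\in\mathbb R^2$ with sum zero, and put

$$\psi(x)=\sum_{k=1}^3\sin\langle\xi_k,x\rangle .$$

We write $\Delta$ for the difference of a quantity between two points. Call a number $m$ *admissible* if some bounded $b:\mathbb R^2\to\mathbb R^2$ satisfies

$$\langle\Delta b,\Delta x\rangle+m|\Delta x|^2\ge(\Delta\psi)^2 \tag{8}$$

for all pairs of points. Since $|\nabla\psi|\le3$, the number $9$ is admissible. Let $m_*$ be the infimum of the admissible numbers.

**Lemma 3.5**

(i) *$m_*\ge243/(16\pi^2)>3/2$.*

(ii) *If a bounded $b$ satisfies (8) outside a disc, then $m$ is admissible.*

(iii) *For every $m>m_*$, (8) has a bounded Lipschitz solution.*

(iv) *Let $m_0>3/2$ and let $R$ be sufficiently large. There are uniformly bounded sets $K(x)\in KC(\mathbb R^2)$, $x\in\mathbb R^2$, containing the disc of radius $R$ about $0$, whose support functions $h(x,v)$ are smooth in $x$ and satisfy*

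$$|\nabla_xh|\le\mathrm{const}\cdot|v|,\qquad\langle v,\nabla_xh\rangle\le m_0|v|^2-\langle v,\nabla\psi\rangle^2. \tag{9}$$

*Proof* (i) Put $e_k=\frac{4\pi}3\xi_k$. Then $\langle\xi_j,e_k\rangle\equiv-\frac{2\pi}3\pmod{2\pi}$ for all $j,k$. Thus $\psi$ is periodic with respect to the lattice $\Lambda$ generated by $e_1-e_2$ and $e_1-e_3$. For $x\in e_1+\Lambda$ we have $\psi(x+e_k)-\psi(x)=3\sqrt3$, so (8) gives

$$\langle b(x+e_k)-b(x),e_k\rangle+\tfrac{16\pi^2}{9}m\ge27.$$

Sum over $k$ and over an $N\times N$ block $B$ of $e_1+\Lambda$. We have $\sum_ke_k=0$, and the three sets $B+e_k$ differ from one another in $O(N)$ points. So the terms containing $b$ add up to $O(N)$. Divide by $3N^2$ and let $N\to\infty$.

(ii) Fix $\lambda\in\Lambda\setminus\{0\}$. By Tychonoff's theorem, the functions $b(\cdot+n\lambda)$ have a cluster point in the topology of pointwise convergence. It is bounded and satisfies (8) everywhere.

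(iii) Let $b$ solve (8) with a constant $m'<m$. Then $b+m'I$ is monotone, hence continuous almost everywhere [17, Chapter 12], so $b$ is measurable. For a radial mollifier $\rho$ we have $\psi*\rho=\theta\psi$, where $\theta\to1$ as the support shrinks. By Jensen's inequality, the bounded Lipschitz function $\theta^{-2}\,b*\rho$ solves (8) with the constant $m'/\theta^2$. For small support this is less than $m$.

(iv) For $|v|=1$, put $q(x,v)=\langle v,\nabla\psi(x)\rangle^2$ and $a_k=\langle\xi_k,v\rangle$. Then

$$q(x+tv,v)=(g_1+g_2+g_3)^2,\qquad g_k(t)=a_k\cos(\langle\xi_k,x\rangle+a_kt).$$

Here $\sum a_k=0$ and $\sum a_k^2=\frac32$. Number the terms so that $|a_1|\le|a_2|\le|a_3|$. Then $|a_3|-|a_1|=|a_2|\ge\frac12$. Consequently, uniformly in $x$, $v$ and $L$,

$$\int_0^Lg_1g_3\,dt=O(1),\qquad\int_0^Lg_k^2\,dt=\tfrac12La_k^2+O(1).$$

Since $(g_1+g_2+g_3)^2\le2(g_1+g_3)^2+2g_2^2$, the mean of $q(x+tv,v)$ over $[0,L]$ is at most $\frac32+O(1/L)$. Fix $L$ so that it is always at most $m_0$. For $|v|=1$, define

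$$h(x,v)=R+\int_0^L\Big(1-\frac tL\Big)q(x+tv,v)\,dt,$$

and extend $h$ to all $v$ by positive homogeneity. For unit $v$, integration by parts gives

$$\langle v,\nabla_xh\rangle=-q(x,v)+\frac1L\int_0^Lq(x+tv,v)\,dt\le m_0-q(x,v).$$

The integral defining $h$ is smooth and periodic in $x$ and in the polar angle $\varphi$ of $v$. This proves (9). It also shows that $h+\partial_\varphi^2h>0$ for large $R$, so that $h(x,\cdot)$ is a support function. Finally, $h$ is bounded and at least $R$ on unit vectors. □

**Theorem 3.6** *Let $0\le\beta\le1$. There is a contraction $T:\mathbb R^3\to KC(\mathbb R^3)$ with $T0=\{0\}$ such that no selection of $T$ satisfies (1). If $\beta<\beta'<1$, then $T$ can be chosen to have a $\beta'$-strictly pseudo-contractive selection. If $\beta=0$, then $T$ can be chosen to depend on the first two coordinates only.*

*Proof* For $\mu\in(0,1]$, put

$$\gamma_\beta=\frac1{2\mu\,(2-(1-\beta)\mu)}.$$

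This is strictly decreasing in $\beta$, and $\gamma_0/\gamma_\beta\to1$ as $\mu\to0$. By Lemma 3.5(i), we can fix $\mu$ with $\frac32\gamma_0<m_*\gamma_\beta$, taking $\mu=1$ if $\beta=0$. Choose $m_0>\frac32$ and $m$ with

$$m_0\gamma_0<m<m_*\gamma_\beta .$$

If $\beta'$ is given, we also require $m>m_*\gamma_{\beta'}$. In that case Lemma 3.5(iii) gives $m'<m$ and a bounded Lipschitz $b_1$ with

$$\langle\Delta b_1,\Delta x\rangle+m'|\Delta x|^2\ge\gamma_{\beta'}(\Delta\psi)^2. \tag{10}$$

Take $K$ from Lemma 3.5(iv). If $\beta'$ is given, take $R$ so large that $-b_1(x)\in\gamma_0K(x)$ for all $x$. For $z=(x,t)\in\mathbb R^2\times\mathbb R$ and small $\delta>0$, define

$$Az=\big((1-m\delta^2)x,(1-\mu)t\big),\qquad B(x)=\big(\delta^2\gamma_0K(x)\big)\times\{\delta\psi(x)\},\qquad T_1z=Az+B(x).$$

*Step 1. $T_1$ is a contraction.* The gradient of $z\mapsto\sigma_{T_1z}(v,s)$ is $(v+r,(1-\mu)s)$, where

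$$r=\delta^2(\gamma_0\nabla_xh-mv)+\delta s\nabla\psi .$$

By (9),

$$|v|^2+s^2-|v+r|^2-(1-\mu)^2s^2\ge\frac{\big(s-2\gamma_0\delta\langle v,\nabla\psi\rangle\big)^2}{2\gamma_0}+2\delta^2(m-m_0\gamma_0)|v|^2-|r|^2.$$

The first two terms on the right add up to at least $c_1(s^2+\delta^2|v|^2)$, while $|r|^2\le c_2\delta^2(s^2+\delta^2|v|^2)$. Here $c_1,c_2>0$ do not depend on $\delta$. So for small $\delta$, the gradients corresponding to unit vectors $(v,s)$ are bounded by a constant less than $1$.

*Step 2. Selections of $T_1$.* Every selection has the form $Sz=Az+(-\delta^2b(z),\delta\psi(x))$ with $b$ bounded. Put

$$g=mx+b,\qquad G=I-S=(\delta^2g,\ \mu t-\delta\psi),\qquad c=\tfrac12(1-\beta).$$

Inequality (1) says that $E_\beta:=\langle\Delta G,\Delta z\rangle-c|\Delta G|^2\ge0$. With $\kappa_\beta=\delta(\mu^{-1}-2\gamma_\beta)$, direct expansion gives

$$E_\beta=\delta^2\Big(\langle\Delta g,\Delta x\rangle-\gamma_\beta(\Delta\psi)^2-c\,\delta^2|\Delta g|^2\Big)+\frac{(\Delta t-\kappa_\beta\Delta\psi)^2}{4\gamma_\beta}. \tag{11}$$

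Suppose that $S$ satisfies (1) on a region $|x|\ge\rho$. On the surface $t=\kappa_\beta\psi(x)$ the last term of (11) vanishes, so $\langle\Delta g,\Delta x\rangle\ge\gamma_\beta(\Delta\psi)^2$ there. By Lemma 3.5(ii), $m/\gamma_\beta$ is admissible. This contradicts $m<m_*\gamma_\beta$.

If $\beta'$ is given, let $S_1$ be the selection with $b=b_1$. By (10) and by (11) for $\beta'$, for small $\delta$ there is $c_3>0$ with $E_{\beta'}\ge c_3|\Delta z|^2$. For any mapping $S$,

$$|\Delta(\beta'I+(1-\beta')S)|^2=|\Delta z|^2-2(1-\beta')E_{\beta'}. \tag{12}$$

Hence $\beta'I+(1-\beta')S_1$ is a contraction.

*Step 3. The endpoint.* Fix $\delta$ as above, with $m\delta^2<1$. Put $\chi(x)=\min\{1,\varepsilon|x|\}$ and

$$Tz=Az+\chi(x)B(x).$$

The support functions of $T$ are combinations, with weights $1-\chi$ and $\chi$, of those of the contractions $A$ and $T_1$. Since $B$ is uniformly bounded, the variation of $\chi$ adds only $O(\varepsilon)$ to their Lipschitz constants. Thus $T$ is a contraction for small $\varepsilon$, and $T0=\{0\}$. As $T=T_1$ for $|x|\ge1/\varepsilon$, Step 2 shows that no selection of $T$ satisfies (1).

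If $\beta'$ is given, then $S=A+\chi(S_1-A)$ is a selection of $T$. By the same argument, $\beta'I+(1-\beta')S$ is a contraction for small $\varepsilon$. By (12), $S$ is a $\beta'$-strict pseudo-contraction. Finally, if $\mu=1$, then $T$ does not depend on $t$. □

This settles the problem for all pairs of Hilbert spaces.

**Corollary 3.7** *Let $\mathcal H_1,\mathcal H_2$ be real Hilbert spaces. Every nonexpansive $T:\mathcal H_1\to KC(\mathcal H_2)$ has a nonexpansive selection if and only if $\dim\mathcal H_1\le1$ or $\dim\mathcal H_2\le2$.*

*Proof* On a finite subset of a line, choose the values from left to right, each nearest to the preceding one. By Lemma 2.1, this settles the known case $\dim\mathcal H_1\le1$. The case $\dim\mathcal H_2\le2$ is Corollary 3.2.

In all other cases, Theorem 3.6 with $\beta=0$ gives a counterexample $\mathbb R^2\to KC(\mathbb R^3)$. Compose it with an orthogonal projection of $\mathcal H_1$ onto a plane and with an isometric embedding of $\mathbb R^3$ in $\mathcal H_2$. □

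## 4 Application to common solution problems

We return to the problem of [3]. The dimension of a convex set means that of its affine hull.

**Theorem 4.1** *Let $C$ be a nonempty closed convex subset of a real Hilbert space.*

(i) *Let $\dim C\le2$, and let $T:C\to CB(C)$ be nonexpansive. Then there is a nonexpansive $N:C\to C$ with $Nx\in\operatorname{conv}Tx$ for all $x$. If, in addition, $\mathcal F=F(T)\cap F(S)\cap\operatorname{Sol}(f,C)$ is nonempty and consists of endpoints of $T$, then*

$$\mathcal F=F(N)\cap F(S)\cap\operatorname{Sol}(f,C).$$

(ii) *Let $\dim C\ge3$. Then there is a contraction $T:C\to KC(C)$ whose only fixed point is an endpoint and which has no strictly pseudo-contractive selection.*

*Proof* (i) The values of $T$ are compact, and taking convex hulls does not increase Hausdorff distances. So $N$ exists by Corollary 3.2.

Every endpoint of $T$ is fixed by $N$, which gives one inclusion. Conversely, let $Nx=x$ and take $p\in\mathcal F$. The set $Tx$ lies in the closed ball with center $p$ and radius $\|x-p\|$, and $x$ is an extreme point of that ball. Thus $x\in\operatorname{conv}Tx$ implies $x\in Tx$.

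(ii) Let $T_0$ be the mapping of Theorem 3.6 with $\beta=1$. By Lemma 2.1, it has no pseudo-contractive selection on some closed ball $B$ about the origin. Since $T_0$ is a contraction with endpoint $0$, it maps $B$ into $KC(B)$ and has no other fixed point. After a similarity, we may assume that $B\subset C$. Then $T=T_0\circ\operatorname{Proj}_B$ has the required properties, because every strict pseudo-contraction is a pseudo-contraction. □

Thus, in dimension at most two, the multivalued problem of [3, Theorem 3.1] reduces, through a selection of $\operatorname{conv}T$, to the single-valued problem of [3, Corollary 3.3]. From dimension three on, such a reduction can fail even if the selection is allowed to be any strict pseudo-contraction.
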